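\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator*{\argmin}{argmin}

\title{Stationary points of stochastic convex problems\\ at the rate of mean estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

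\begin{document}
\maketitle

\begin{abstract}
How many observations does it take to find a point at which a nonsmooth
stochastic convex objective has a small subgradient? For Lipschitz losses on
$\R^d$, Areces, Duchi, and Sommers obtain a residual of order $\sqrt{d/n}$ and
ask whether this is sharp. We give an estimator whose residual is
$\widetilde O(1/\sqrt n+d^2/n)$ with high probability, for every distribution
and every family of convex losses. Thus for $n\ge d^4$, finding a stationary
point is no harder, up to logarithms, than estimating a mean. The estimator
reweights a pilot sample to match $\widetilde O(d)$ adaptively chosen loss
differences. It confines its iterates to shrinking balls whose normals make
acute angles, which keeps errors made at different scales from accumulating.
\end{abstract}

\section{Introduction}

Let $X\subset\R^d$ be convex, let $\{\ell_z\}_{z\in\mathcal Z}$ be convex
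losses, and write $F_P(x)=\E_P[\ell_Z(x)]$. From $n$ independent draws from $P$
we wish to produce a point with small \emph{stationary residual}
\[
  \res_P(x):=\dist\bigl(0,\partial F_P(x)+\mathcal N_X(x)\bigr),
\]
where $\mathcal N_X$ is the normal cone. Areces, Duchi, and
Sommers~\cite{ADS1} prove that the residual can be driven to zero without any
smoothness, and they ask for a rate that is uniform in $P$. Their
sequel~\cite{ADS2} gives the rate $\sqrt{d/n}$ and leaves its sharpness open.
We show that the dimension can be removed from the leading term:
$\widetilde O(1/\epsilon^2+d^2/\epsilon)$ observations suffice for residual
$\epsilon$.

\subsection{Motivation}

The first example gives the benchmark, and the second shows what the residual
measures in an application.

\begin{example}[Means]\label{ex:mean}
Let $\|Z\|\le1$, let $X$ be the ball of radius $2$, and let
$\ell_z(x)=\frac12\|x-z\|^2$ near $X$. Then $\res_P(x)=\|x-\E Z\|$. The minimax
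residual is of order $1/\sqrt n$ in every dimension, so no method for general
losses can do better.
\end{example}

\begin{example}[Weighted coverage]
In conformal prediction one fits a threshold $\ip{x}{\phi(W)}$ for a score $S$,
given covariates $W$, by quantile regression. If the fit has residual
$\epsilon$, then under any nonnegative weighting $\ip{v}{\phi(W)}$ of the
covariates, its coverage falls short of the nominal level by at most
$\epsilon\|v\|/\E\ip{v}{\phi(W)}$; see~\cite{GCC} and~\cite{ADS1}. The
dependence of $\epsilon$ on $d$ limits the number of features that a
calibration sample can support.
\end{example}

\subsection{Problem framing and background}

\subsubsection{Existing stationarity guarantees}

Empirical subdifferentials need not converge uniformly~\cite{TR}, so the usual
empirical process arguments do not apply. The closest work to ours
is~\cite{ADS2}. It adds a random linear term to the empirical objective and
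expands the Jacobian determinant of the solution map into terms that involve
few observations. We borrow this expansion in Section~\ref{sec:pilot}. The
same paper proves a lower bound of order $\min\{1,\sqrt{\log(d/n)/n}\}$ for
$d\ge e^2n$, so the dimension cannot vanish from the bound altogether.

For smooth losses, recursive regularization~\cite{AZ,Foster} gives
dimension-free rates. It passes through the length scales of the problem one
at a time, using fresh data at each, and pays logarithmically in the
smoothness constant. We also move from coarse scales to fine ones. Without
smoothness the number of scales is unbounded, so we must skip most of them and
reuse the data at the rest.

\subsubsection{Reusing data}

Estimating adaptively chosen means from one sample is the subject of adaptive
data analysis. Differential privacy answers $k$ queries to accuracy $\epsilon$
from $\widetilde O(\sqrt k/\epsilon^2)$ observations~\cite{Bassily}. Recent
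work separates the dependence on $k$ from the factor $1/\epsilon^2$:
see~\cite{Gribelyuk}, and the mechanism of Lyu described in~\cite{CS}, which
uses $\widetilde O(\sqrt k/\epsilon+\epsilon^{-4})$ observations. We need a
bound that is sensitive to the variance of each query, and we prove one in
Section~\ref{sec:labels}. It builds on the reusable holdout and description
length arguments of~\cite{Dwork} and the mistake-driven updates of~\cite{HR}.

\subsection{An exemplar challenge}\label{sec:challenge}

The following illustration, which the proofs do not use, shows why adaptivity
enters a single convex problem. Let $\varphi(z,y)$ be bounded by $1$, with
bounded first and second derivatives in $y$. For $\|y\|\le1$ and
$|s|\le\eta$ put
\[
  \ell_z(y,s)=\tfrac12\|y-z\|^2+\frac{s^2}{2\eta}-s\,\varphi(z,y).
\]
For small $\eta$ this loss is convex, with gradient
$(y-z+O(\eta),\,s/\eta-\varphi(z,y))$. A stationary point must therefore
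supply an estimate $y$ of the mean, and then an estimate of
$\E\varphi(Z,y)$, a nearly arbitrary statistic selected by $y$.

Take $Z$ uniform on $\{\pm d^{-1/2}\}^d$ with $d\le n$, and
$\varphi(z,y)=\sin(\sqrt{dn}\ip zy)$. Then $\E\varphi(Z,y)=0$ for every $y$,
but at the sample mean $\bar Z$,
\[
  \E\Bigl[\frac1n\sum_{i=1}^n\varphi(Z_i,\bar Z)\Bigr]
  =\sin\bigl(\sqrt{d/n}\bigr)\cos\bigl(1/\sqrt{dn}\bigr)^{d(n-1)}
  \ge\tfrac12\sin\sqrt{d/n}.
\]
The empirical solution has an error of order $\sqrt{d/n}$, nearly all of it in
one coordinate. Splitting the sample in two repairs this example. However, the
construction can be nested to depth of order $d$, and splitting into that many
parts brings back the factor $\sqrt d$.

\section{The main result}

\begin{assumption}\label{as:main}
The set $X\subset\R^d$ is nonempty, compact, and convex. Each
$\ell_z:\R^d\to\R$ is convex and $L(z)$-Lipschitz, and
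$\E_P[L(Z)^2]\le\sigma^2$.
\end{assumption}

We take $\ell$ and $L$ to be measurable and normalize $\ell_z(0)=0$. The
estimator may depend on $X$, the losses, the stated bounds, and the confidence
level $\delta\in(0,1)$. Throughout, $\Lambda=\log(en/\delta)$, and $C$ denotes
a universal constant.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold with $L(z)\le M$. With probability at least
$1-\delta$, the output $\widehat x_n\in X$ of Algorithm~\ref{alg:main}
satisfies
\[
  \res_P(\widehat x_n)\le
  C\Bigl(\frac{\sigma\Lambda^5}{\sqrt n}+\frac{Md^2\Lambda^{12}}{n}\Bigr).
\]
\end{theorem}

Taking $\delta=1/n$ and comparing with Example~\ref{ex:mean} determines the
minimax rate in a polynomial range of sample sizes.

\begin{corollary}
For $n\ge d^4$, the minimax expected residual for $1$-Lipschitz convex losses
on $\R^d$ is $1/\sqrt n$, up to factors polylogarithmic in $n$.
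\end{corollary}

The analysis of~\cite{ADS2} assumes bounded subgradients, whereas~\cite{ADS1}
works under moment conditions. Because $M$ enters only the second term,
Theorem~\ref{thm:main} extends to such conditions. For every $p>2$ the
dimension again appears only in a term of lower order in $n$.

\begin{corollary}\label{cor:moments}
Let Assumption~\ref{as:main} hold and $\E_P[L(Z)^p]\le M_p^p$ for some
$p\ge2$. There is an estimator that, with probability at least $1-\delta$, has
residual at most
\[
  C\Bigl(\frac{\sigma\Lambda^5}{\sqrt n}
  +M_p\Bigl(\frac{d^2\Lambda^{12}}{n}\Bigr)^{1-1/p}\Bigr).
\]
\end{corollary}

\noindent See Appendix~\ref{app:moments} for the proof.

\subsection{Proof sketch}

All optimization is done on one part of the sample, the \emph{pilot}. In each
round we minimize a reweighted pilot objective. We then look for the longest
segment from the minimizer along which the objective is nearly flat and its
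slope is still sensitive to the weights. We estimate that slope from the
remaining data, adjust the weights to match, and confine later iterates to a
ball at the scale of the segment. The proof has four steps.

\begin{enumerate}[label=(S.\arabic*),leftmargin=*]
\item\label{s:balls} Each ball is centered inside all earlier ones, so the
  normals of the active balls make acute angles. It follows that the
  constraints exert little total force. It also follows that all queried
  slopes lie near one $d$-dimensional space of functions.
\item\label{s:features} We orthogonalize the queries into \emph{features} whose
  squares have a polylogarithmic sum at every $z$. Only $\widetilde O(d)$
  features are ever produced.
\item\label{s:labels} A chain of holdout samples estimates the mean of each
  feature almost as accurately as a fresh sample would.
\item\label{s:pilot} Each round reveals only $\widetilde O(d)$ observations'
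  worth of information about the pilot. Hence one reweighting matches all
  feature means, and the steepest population slope at the output, to within
  $\widetilde O(d^2/n)$.
\end{enumerate}

\section{Algorithms}

By scaling, take $M=1$. Set
\begin{gather*}
  H=\lceil\log_2n\rceil+1,\quad m=\Bigl\lfloor\frac n{H+1}\Bigr\rfloor,\quad
  N=\lceil4d\log(1+2n)\rceil+1,\quad \tau=n^{-2},\\
  \Gamma=3(H+1)^2,\quad K^2=50(H+1)^3,\quad
  \theta=C_1\sqrt{\Lambda/m},\quad \alpha=C_2Nd\Lambda/m,\\
  \kappa=C_3\Bigl(\frac{\sigma\Lambda^5}{\sqrt n}+\frac{d^2\Lambda^{12}}n\Bigr),
  \quad \rho=2\cdot10^4H\kappa,\quad \Delta=\frac{\kappa}{600\,\Gamma H},
\end{gather*}
where $C_1,C_2,C_3$ are large universal constants, chosen in this order. We
will show that the residual is at most $2\kappa$. If $\kappa>1$, we return any
point of $X$. Otherwise, since $C_3$ is large, $m\ge2$, $N\le n$,
$\rho\ge1/n$, and $\tau N\le\kappa/50$.

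Split the sample into $H+1$ parts of size $m$, with empirical measures
$P_0,\dots,P_H$. The pilot is part $0$, written $Z_1,\dots,Z_m$. Under $P_0$ we
identify a function of $z$ with its vector of values on the pilot, and we put
$\|h\|_0^2=P_0h^2$. We write $\ell(x)$ for the function $z\mapsto\ell_z(x)$,
and $\ball$ for the unit ball of $\R^d$.

\subsection{The reweighting procedure}

Let $\Omega(x)=3\dist(x,X)$. For weights $w\in\mathcal W=[\frac12,\frac32]^m$,
define the $5$-Lipschitz convex function
\[
  G_w(x)=P_0[w\,\ell(x)]+\Omega(x).
\]
At the start of round $t$ we hold features $\psi_s:\mathcal Z\to\R$ and
\emph{labels} $y_s$, which estimate $P\psi_s$, for $s<t$. As in calibration
weighting for surveys~\cite{DS}, we fit the weights to the labels:
\[
  \mathcal J_t(w)=\rho\|w-1\|_0^2+\sum_{s<t}\bigl(P_0[w\psi_s]-y_s\bigr)^2,
  \qquad w_t=\argmin_{\mathcal W}\mathcal J_t,\qquad V_t=\mathcal J_t(w_t).
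\]
The associated norm and its dual are
\[
  |h|_t^2=\rho\|h\|_0^2+\sum_{s<t}(P_0[h\psi_s])^2,
  \qquad |q|_t^*=\sup_{|h|_t\le1}P_0[hq].
\]
The dual norm is nonincreasing in $t$ and at most $\|q\|_0/\sqrt\rho$. It
measures how far the weighted mean of $q$ can still move.

Fix a $\tau$-net $\mathcal V\subset\ball$ of size at most $(3/\tau)^d$, and let
$\lfloor\cdot\rfloor_\tau$ round down to a multiple of $\tau$. Call
$v\in\mathcal V$ a \emph{witness} for $(w,c,r)$ in round $t$ if the difference
quotients $q=(\ell(c+rv)-\ell(c))/r$ and
$\omega=(\Omega(c+rv)-\Omega(c))/r$ satisfy
\[
  P_0[w\lfloor q\rfloor_\tau]+\lfloor\omega\rfloor_\tau\le2\kappa
  \qquad\text{and}\qquad
  \bigl|\lfloor q\rfloor_\tau\bigr|_t^*>\Gamma-1 .
\]
A ball of \emph{scale} $R$ is a closed ball of radius $R/4$.

\begin{algorithm}\label{alg:main}
Start with one ball, centered at any $c_0\in X$, of scale
$R_0=(1+5\diam X)/\kappa$. For $t=1,\dots,N$:
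\begin{enumerate}[leftmargin=*]
\item \textbf{Optimize.} Draw $\xi_t$ uniformly from $\tau\ball$. Let $x_t$
  minimize $G_{w_t}(x)-\ip{\xi_t}x$ over the intersection of the current balls.
\item \textbf{Test.} Let $R$ be the scale of the latest ball. If
  $(w_t,x_t,r)$ has no witness for any $r\in\{R/8,R/8^2,\dots\}$, return $x_t$.
  Otherwise let $r_t$ be the largest such $r$ that has a witness, and let $v_t$
  be a witness for it.
\item \textbf{Localize.} If $8r_t<R$, add the ball of scale $8r_t$ centered at
  $x_t$.
\item \textbf{Query.} Form $q_t=(\ell(x_t+r_tv_t)-\ell(x_t))/r_t$ and turn it
  into a feature $\psi_t$ (Section~\ref{sec:alg-features}). If this fails, or
  if $t=N$, return $x_t$. Otherwise compute the label $y_t$
  (Section~\ref{sec:alg-labels}).
\end{enumerate}
\end{algorithm}

\noindent The minimizer in step 1 is almost surely unique. All other ties are
broken by a fixed rule.

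\subsection{Building features}\label{sec:alg-features}

A \emph{filter} is a list of pairs $(\psi_s,e_s)$, where $\psi_s$ is a function
and $e_s\in\R^d$. Its \emph{state} at $z$ is
$\widehat a(z)=\sum_s\psi_s(z)e_s$, and its \emph{load} is
$U(z)=\sum_s\psi_s(z)^2$. To \emph{update} it with a function $Q$ and a vector
$v\in\ball$, put $\beta_s=\ip{e_s}v$ and
$\lambda=(1+\|v\|^2-\|\beta\|^2)^{1/2}$, and append
\begin{equation}\label{eq:filter}
  \psi=\frac{Q-\sum_s\beta_s\psi_s}{\lambda}=\frac{Q-\ip{\widehat a}v}{\lambda},
  \qquad e=\frac{v-\sum_s\beta_se_s}{\lambda}.
\end{equation}

If $q_t(z)$ were exactly linear in $v_t$, one filter would keep all loads below
$1$. It is not, so we move points with a large load to new filters. We organize
these by the binary counter method of Bentley and Saxe~\cite{BS}. The goal
resembles that of online matrix factorization~\cite{NT}.

For $t\ge1$ let $I_t=(t-2^i,t]$, where $2^i$ is the largest power of two
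dividing $t$. The binary expansion of $t$ partitions $(0,t]$ into at most $H$
such intervals, which we call \emph{live} after round $t$. Each $z$ has a
\emph{rank}, initially $0$. There are three kinds of filter.
\begin{itemize}[leftmargin=*]
\item The \emph{root} filter has rank $0$ and is always live. Initially every
  $z$ belongs to it.
\item For each $t$ and each $j\in\{1,\dots,H\}$ there is a filter of rank $j$,
  created empty at the end of round $t$. Its members are the points whose rank
  is then $j$ and who reached that rank in a round in $I_t$.
\item For each $t$ there is a \emph{correction} filter, also created empty at
  the end of round $t$.
\end{itemize}
The filters created in round $t$ are live as long as $I_t$ is. Whenever an
update gives a member $z$ of a filter a load $U(z)>2$, we \emph{expel} $z$ from
that filter and raise its rank by one. Thus each point of rank at most $H$
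belongs to exactly one live filter. Let $b_t(z)$ be the sum of the states at
$z$ of the filters that are live after round $t$ and have expelled $z$, with
$b_0=0$.

In round $t$ we assign an input to each live filter:
\[
  Q(z)=\begin{cases}
    q_t(z) & \text{for a ranked filter to which $z$ belongs,}\\
    \ip{\widehat a(z)}{v_t} & \text{for any other ranked filter,}\\
    \ip{b_{t_1}(z)-b_{t_2}(z)}{v_t} & \text{for the correction filter of }(t_1,t_2].
  \end{cases}
\]
We choose one live filter with $|Q|_t^*>3$, update it with $(Q,v_t)$, and let
$\psi_t$ be the appended function. If there is no such filter, the step fails.

A feature from a ranked filter vanishes off that filter's current members, so
the state at $z$ is frozen once $z$ is expelled. At a point of rank at most
$H$, the ranked inputs sum to $q_t+\ip{b_{t-1}}{v_t}$, and the correction
inputs sum to $-\ip{b_{t-1}}{v_t}$. Hence
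\begin{equation}\label{eq:decomp}
  q_t(z)=\sum_{\text{live filters}}Q(z)\qquad\text{whenever $z$ has rank at most $H$.}
\end{equation}

\subsection{Estimating labels}\label{sec:alg-labels}

Normalize the feature as $\phi_t=\psi_t/s_t$, where
\[
  s_t^2=2\|\psi_t\|_0^2+2K^2\alpha+(KN\theta)^2 .
\]
We keep functions $h_1,\dots,h_H$, initially zero, from one round to the next.
Given $\phi=\phi_t$, holdout $j$ proposes the value $A_j=P_j[(1+2h_j)\phi]$.
While some $j<H$ has $|A_j-A_{j+1}|>\theta$, take the smallest such $j$, put
$\eta=\frac\theta{12}\operatorname{sign}(A_j-A_{j+1})$, and make an
\emph{exchange on edge $j$}:
\[
  h_j\leftarrow h_j-\eta\phi,\qquad h_{j+1}\leftarrow h_{j+1}+\eta\phi/2 .
\]
The proposals are recomputed after each exchange, and at most $N$ exchanges are
allowed over the whole run. When the loop ends, round $A_1$ to a multiple of
$\theta$ and clip it to $[-1,1]$. Call the result the \emph{answer}. The label
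$y_t$ is $s_t$ times the answer.

\section{Proof of Theorem~\ref{thm:main}}

We collect some elementary facts and then carry out
steps~\ref{s:balls}--\ref{s:pilot}. The first two steps are deterministic.

\subsection{Preliminaries}

For $|s|\le\frac12$ we have $e^{-s-s^2}\le1-s$. So if $|\phi|\le\frac12$, then
$\E\exp(P\phi-\phi(Z)-\phi(Z)^2)\le1$. For a fixed such $\phi$, Markov's
inequality shows that with probability at least $1-e^{-m\beta}$,
\begin{equation}\label{eq:basic}
  P\phi\le P_j[\phi+\phi^2]+\beta .
\end{equation}
If $0\le\chi\le1$, then \eqref{eq:basic} for $\phi=\pm\chi/2$ gives
\begin{equation}\label{eq:mult}
  P\chi\le2P_j\chi+2\beta\qquad\text{and}\qquad P_j\chi\le2P\chi+4\beta .
\end{equation}

Since $\mathcal J_t$ is quadratic and increases with $t$, for
$w\in\mathcal W$ and $t\le t'$ we have
\begin{equation}\label{eq:ridge}
  |w-w_t|_t^2\le\mathcal J_t(w)-V_t
  \qquad\text{and}\qquad |w_{t'}-w_t|_t^2\le V_{t'}-V_t .
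\end{equation}

Call $(w,c,r)$ \emph{safe} in round $t$ if every $y$ with $\|y-c\|\le r$ and
$G_w(y)\le G_w(c)+\kappa r$ satisfies
\begin{equation}\label{eq:controlled}
  |\ell(y)-\ell(c)|_t^*\le\Gamma r .
\end{equation}
Moving $v$ by $\tau$ changes $G_w(c+rv)/r$ by at most $5\tau$. Moving $v$ by
$\tau$ and rounding changes $q$ by at most $2\tau/\sqrt\rho\le1$ in the dual
norm. Therefore a triple with no witness is safe, and every query satisfies
\begin{equation}\label{eq:witness}
  G_{w_t}(x_t+r_tv_t)\le G_{w_t}(x_t)+3\kappa r_t
  \qquad\text{and}\qquad |q_t|_t^*>\Gamma-2 .
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $(w,c,r)$ be safe in round $t$, and let $w'\in\mathcal W$ satisfy
$|w'-w|_t\le\Delta$. Then \eqref{eq:controlled} holds whenever $\|y-c\|\le r$
and $G_{w'}(y)\le G_{w'}(c)+\kappa r/2$.
\end{lemma}
\begin{proof}
It is enough to show that $G_w(y)\le G_w(c)+\kappa r$. If not, some $y'$
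between $c$ and $y$ has $G_w(y')=G_w(c)+\kappa r$. This point satisfies
\eqref{eq:controlled}, so
$G_{w'}(y')-G_{w'}(c)\ge(\kappa-\Gamma\Delta)r>\kappa r/2$. That contradicts
the convexity of $G_{w'}$.
\end{proof}

\begin{lemma}\label{lem:filter}
In any filter, $\sum_se_se_s^\top\preceq I$, and each update has
$\|\beta\|\le1$ and $1\le\lambda\le\sqrt2$. Suppose that the inputs at $z$ are
$Q_s(z)=\ip a{v_s}+\nu_s$ for some $a\in\R^d$. Then
\[
  U(z)\le\|a\|^2+\sum_s\nu_s^2
  \qquad\text{and}\qquad
  \sum_s\bigl(\psi_s(z)-\ip a{e_s}\bigr)^2\le\sum_s\nu_s^2 .
\]
\end{lemma}
\begin{proof}
Let $\mathbf 1_s$ be the standard basis of $\R^N$, and apply Gram--Schmidt to
the vectors $(v_s,\mathbf 1_s)$. By induction, the resulting orthonormal
vectors are $(e_s,e_s')$, with $e_s$ and $\lambda$ as in \eqref{eq:filter}, and
\[
  e_s=\sum_{l\le s}e'_{s,l}v_l,\qquad \psi_s=\sum_{l\le s}e'_{s,l}Q_l .
\]
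So $\psi_s(z)=\ip a{e_s}+\ip\nu{e'_s}$. Bessel's inequality gives
$\|\beta\|\le\|v\|$ and all the other claims.
\end{proof}

\subsection{Step~\ref{s:balls}: the balls exert little force}

Number the balls $B_0,B_1,\dots$. Ball $k$ has center $c_k$ and scale $R_k$, it
is created in round $t(k)$, and we write $w^k=w_{t(k)}$. We take $t(0)=1$. Note
that $R_{k+1}\le R_k/8$.

Every $x_t$, and hence every center, lies in $X$. Indeed, if the current
centers lie in $X$, then projecting a feasible $x\notin X$ onto $X$ preserves
feasibility and strictly lowers the objective of step 1. In particular, $B_0$
is never active.

Each triple $(w^k,c_k,R_k)$ is safe in round $t(k)$. For $k\ge1$ this holds
because the triple has no witness. For $k=0$ we have $w^0=1$, and
$G_1(y)-G_1(c_0)\ge2\|y-c_0\|-3\diam X$. So the relevant $y$ have
$\|y-c_0\|\le\kappa R_0$, and
$|\ell(y)-\ell(c_0)|_1^*\le\kappa R_0/\sqrt\rho\le R_0$. We say that $B_k$
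\emph{controls} $y$ if $|\ell(y)-\ell(c_k)|^*_{t(k)}\le\Gamma R_k$.

\begin{proposition}\label{prop:balls}
Suppose that the algorithm reaches round $T$ and that $V_T\le\Delta^2$. Then
$\dist(0,\partial G_{w_T}(x_T))\le\kappa$. Moreover, there are
$a_i\in\partial\ell_{Z_i}(x_T)$, $i\le m$, such that every query formed in a
round $t\le T$ satisfies
\[
  \|q_t-\ip a{v_t}\|_0^2\le72\kappa .
\]
\end{proposition}
\begin{proof}
By \eqref{eq:ridge}, $|w_{t'}-w_t|_t\le\Delta$ for all $t\le t'\le T$. So
Lemma~\ref{lem:transfer} applies to each ball with any later weights.

\medskip\noindent\emph{Later iterates are controlled.}
We claim that for $t(k)\le t\le T$,
\begin{equation}\label{eq:chain}
  G_{w_t}(x_t)\le G_{w_t}(c_k)+\kappa R_k/8 .
\end{equation}
This is trivial if $c_k=x_t$. Otherwise let $B_l$, $l\ge k$, be the latest ball
when $x_t$ is computed. Its center is feasible, so
$G_{w_t}(x_t)\le G_{w_t}(c_l)+\tau R_l$. For the same reason,
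$G_{w^{j+1}}(c_{j+1})\le G_{w^{j+1}}(c_j)+\tau R_j$ for each $j<l$. Hence $B_j$
controls $c_{j+1}$, and
\[
  G_{w_t}(c_{j+1})\le G_{w_t}(c_j)+(\tau+\Gamma\Delta)R_j .
\]
Summing the geometric series proves \eqref{eq:chain}. In particular, $B_k$
controls $x_t$.

\medskip\noindent\emph{The normals are acute.}
Write $x=x_T$ and $w=w_T$, and let $B_0,\dots,B_{k^*}$ be the balls over which
$x$ is computed. Their intersection has nonempty interior, since each center
lies in the earlier balls. The optimality conditions give
$a_i\in\partial\ell_{Z_i}(x)$ and $a_\Omega\in\partial\Omega(x)$ such that
\[
  g:=P_0[wa]+a_\Omega=\xi_T+u,\qquad u=\sum_{k=1}^{k^*}p_k,\qquad p_k=\mu_k(c_k-x).
\]
Here $\mu_k\ge0$, and $\mu_k>0$ only if $\|c_k-x\|=R_k/4$. If $l>k$, then
$c_l\in B_k$, while $p_k$ is an inward normal to $B_k$ at $x$. Therefore
\begin{equation}\label{eq:acute}
  \ip{p_k}{p_l}\ge0\qquad\text{for all }k,l .
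\end{equation}
Write $p_I=\sum_{k\in I}p_k$. By \eqref{eq:acute}, $\|p_k\|\le\|p_I\|$ for
$k\in I$, and $\sum_I\|p_I\|^2\le\|u\|^2$ over any disjoint sets $I$.

Define the nonnegative Bregman terms
\[
  D(y)=\ell(y)-\ell(x)-\ip a{y-x},\qquad
  \bar D(y)=G_w(y)-G_w(x)-\ip g{y-x}.
\]
Then $P_0D(y)\le2\bar D(y)$. Put
\[
  E_k=\ip u{p_k}+\mu_k\bar D(c_k),\qquad E_I=\sum_{k\in I}E_k,\qquad E=\sum_kE_k .
\]
Both terms of $E_k$ are nonnegative, and $E\ge\|u\|^2$.

\medskip\noindent\emph{Sums of normals are controlled.}
For an interval $I$ with largest element $k$, we claim that
\begin{equation}\label{eq:block}
  |\ip a{p_I}|^*_{t(k)}\le24\Gamma\bigl(\|p_I\|+E_I/\kappa\bigr).
\end{equation}
Assume $p_I\ne0$, and let $y=x+sp_I$ with $s=R_k/(8\|p_I\|+8E_I/\kappa)$. We
have
\[
  \sum_{j\in I}\mu_j=\sum_{j\in I}\frac{4\|p_j\|}{R_j}\le\frac{8\|p_I\|}{R_k}\le\frac1s ,
\]
so $y$ is a convex combination of $x$ and the centers $c_j$, $j\in I$. Hence
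$\bar D(y)\le s\sum_{j\in I}\mu_j\bar D(c_j)\le\kappa R_k/8$, and
\[
  G_w(y)-G_w(x)\le s(E_I+\tau\|p_I\|)\le\kappa R_k/4 .
\]
Also $\|y-x\|\le R_k/8$. By \eqref{eq:chain} and Lemma~\ref{lem:transfer},
$B_k$ controls both $x$ and $y$.

Next, $0\le D(y)\le R_k/4$ and $P_0D(y)\le\kappa R_k/4$. So
$\|D(y)\|_0^2\le\kappa R_k^2/16$, and $|D(y)|^*_{t(k)}\le R_k/4$. Thus
$s\ip a{p_I}=\ell(y)-\ell(x)-D(y)$ has dual norm at most $3\Gamma R_k$, which is
\eqref{eq:block}.

\medskip\noindent\emph{The total force.}
The point $x$ was feasible when $c_k$ was chosen, so
$G_{w^k}(c_k)-G_{w^k}(x)\le\tau\|c_k-x\|$. Since $w^k\ge w/3$, the left side is
at least
\[
  \ip g{c_k-x}-P_0\bigl[(w-w^k)\ip a{c_k-x}\bigr]+\tfrac13\bar D(c_k).
\]
Multiplying by $\mu_k$ and summing gives
\begin{equation}\label{eq:energy}
  \frac E3\le\sum_{k=1}^{k^*}P_0\bigl[(w-w^k)\ip a{p_k}\bigr]+2\tau N\|u\| .
\end{equation}

We bound the sum by the dyadic decomposition of Rademacher and Menshov. Put
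$t(k^*+1)=T$ and $w^{k^*+1}=w$, so that
$w-w^k=\sum_{l=k}^{k^*}(w^{l+1}-w^l)$. The pairs $k\le l$ split into at most
$H$ families of rectangles $I\times I'$. One family consists of the diagonal
pairs. In each of the others, $I$ and $I'$ are the left and right halves of a
dyadic interval of a given length, truncated at $k^*$.

A rectangle contributes $P_0[h\ip a{p_I}]$, where
$h=w^{\max I'+1}-w^{\min I'}$. Since $\max I\le\min I'$, inequality
\eqref{eq:ridge} gives
\[
  |h|^2_{t(\max I)}\le V_{t(\max I'+1)}-V_{t(\min I')} .
\]
Within a family these bounds sum to at most $\Delta^2$, and the sets $I$ are
disjoint. By \eqref{eq:block} and Cauchy--Schwarz, each family contributes at
most $24\Gamma\Delta(\|u\|+E/\kappa)$. So \eqref{eq:energy} becomes
\[
  \frac E3\le\frac{\kappa\|u\|+E}{25}+\frac{\kappa\|u\|}{25}.
\]
As $E\ge\|u\|^2$, we get $\|u\|\le\kappa/2$, and so $\|g\|\le\kappa$.

\medskip\noindent\emph{The queries are nearly linear.}
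Consider the query of round $t\le T$. Let $B_k$ be the latest ball after step 3
of that round, so that $R_k=8r_t$. Let $y$ be either $x_t$ or $x_t+r_tv_t$. By
\eqref{eq:witness}, \eqref{eq:chain}, and Lemma~\ref{lem:transfer}, $B_k$
controls $y$. It also controls $x$, and $x$ was feasible in round $t$.
Therefore
\[
  G_w(y)-G_w(x)\le G_{w_t}(y)-G_{w_t}(x)+2\Gamma\Delta R_k
  \le3\kappa r_t+(\tau+2\Gamma\Delta)R_k\le4\kappa r_t .
\]
Since $\|y-x\|\le5r_t$ and $\|g\|\le\kappa$, we have $\bar D(y)\le9\kappa r_t$,
and so $P_0D(y)\le18\kappa r_t$. Now
\[
  q_t-\ip a{v_t}=\bigl(D(x_t+r_tv_t)-D(x_t)\bigr)/r_t
\]
is bounded by $2$ in absolute value and has $L^1(P_0)$ norm at most $36\kappa$.
\end{proof}

\subsection{Step~\ref{s:features}: there are few features, and they are small}

\begin{proposition}\label{prop:features}
In every run, $\sum_t\psi_t(z)^2\le K^2-1$ for all $z\in\mathcal Z$.

Suppose in addition that queries $q_1,\dots,q_T$ are formed, and that some
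vectors $a_i$ with $\|a_i\|\le L(Z_i)$ satisfy
$\|q_t-\ip a{v_t}\|_0^2\le72\kappa$ for all $t\le T$. Then round $T$ produces a
feature, $T<N$, and
\[
  \sum_{t\le T}\|\psi_t\|_0^2\le P_0L^2+\rho N .
\]
\end{proposition}
\begin{proof}
\emph{Loads.} Before an update, a member of a ranked filter has load at most
$2$, so its new feature value is at most $1+\sqrt2$ in absolute value. Hence
every ranked filter has loads at most $8$ and states of norm at most $3$. A
round lies in at most $H$ of the intervals $I_t$, so each $z$ ever belongs to
at most $H$ filters of each rank $j\ge1$.

Each expulsion of $z$ changes $b_t(z)$ at most twice: once when it happens, and
once when the filter stops being live. If $z$ has rank $j$, the total variation
of $b_t(z)$ is therefore at most $6j$. Intervals of equal length are disjoint,
and there are at most $H$ lengths. By Lemma~\ref{lem:filter}, the correction
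filters have total load at most $36Hj^2$ at $z$. Ranks never exceed $H+1$, so
\[
  \sum_t\psi_t(z)^2\le8+8H^2+36H(H+1)^2\le K^2-1 .
\]

\medskip\noindent\emph{High ranks are rare.}
Put $\nu_t=q_t-\ip a{v_t}$ and $\gamma=\rho/(250H)$, so that
$\|\nu_t\|_0^2\le\gamma$. In an update, the chosen input is
$Q=\lambda\psi_t+\sum_s\beta_s\psi_s$, and the last sum has dual norm at most
$\|\beta\|\le1$. Since $|Q|_t^*>3$,
\begin{equation}\label{eq:progress}
  |\psi_t|_t^*\ge1,\qquad\text{and hence}\qquad\|\psi_t\|_0^2\ge\rho .
\end{equation}

Consider any initial stretch of at most $T$ rounds that all produce features.
Let $N_j$ be the number of features from filters of rank $j$, and let $\pi_j$
be the fraction of the pilot with rank at least $j$. By
Lemma~\ref{lem:filter}, a pilot point expelled from a filter has
$\sum\nu_t^2>1$ over that filter's updates. Thus $\pi_{j+1}\le\gamma N_j$.

For $1\le j\le H$, the load bound and \eqref{eq:progress} give
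$\rho N_j\le8H\pi_j$. So $\pi_{j+1}\le\pi_j/2$, and $\pi_{H+1}\le2^{-H}<1/m$.
No pilot point has rank above $H$. The features not from the root satisfy
\begin{equation}\label{eq:nonroot}
  \sum\|\psi_t\|_0^2\le\sum_{j\ge1}\bigl(8H+36H(2j-1)\bigr)\pi_j
  \le232H\pi_1\le232H\gamma N_0\le\rho N_0 ,
\end{equation}
so by \eqref{eq:progress} there are at most $N_0$ of them.

Apply this first to rounds $1,\dots,T-1$. It shows that \eqref{eq:decomp} holds
on the whole pilot in round $T$. There are at most $1+H(H+1)$ live filters, and
$|q_T|_T^*>\Gamma-2\ge3(1+H(H+1))$. So some input has dual norm above $3$, and
round $T$ produces a feature. Applying the same bounds to rounds $1,\dots,T$
gives $T\le2N_0$.

\medskip\noindent\emph{The root.}
We use the elliptical potential argument familiar from linear
bandits~\cite{APS}. Sums over $s$ now run over root features. Apply
Lemma~\ref{lem:filter} at each pilot point up to its expulsion, after which its
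root features vanish. This gives
\[
  \sum_s\|\psi_s\|_0^2\le P_0L^2+\gamma N_0,\qquad
  \sum_s\|\psi_s-\ip a{e_s}\|_0^2\le\gamma N_0+\pi_1\le2\gamma N_0 .
\]
As operators on $L^2(P_0)$, we therefore have
$\sum_s\psi_s\otimes\psi_s\preceq2S_1+2S_2$. Here
$S_1=\sum_s\ip a{e_s}\otimes\ip a{e_s}$ has rank at most $d$ and trace at most
$1$, and $S_2\succeq0$ has trace at most $2\gamma N_0$. By
\eqref{eq:progress}, each root feature at least doubles
$\det(I+\rho^{-1}\sum_s\psi_s\otimes\psi_s)$. Hence
\[
  N_0\log2\le\log\det(I+2S_1/\rho)+2\tr S_2/\rho\le d\log(1+2n)+N_0/60 .
\]
So $T\le2N_0\le4d\log(1+2n)<N$. Adding \eqref{eq:nonroot} to the bound for the
root proves the last claim, because $(1+232H)\gamma\le\rho$.
\end{proof}

\subsection{Step~\ref{s:labels}: the labels are accurate}\label{sec:labels}

\begin{proposition}\label{prop:labels}
With probability at least $1-\delta/2$, the following holds for every labeled
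round $t$. If $P\phi_s^2\le1$ for all $s\le t$, then
\[
  |y_t-P\psi_t|\le(H+3)\,\theta s_t .
\]
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:features}, $|\phi_t|\le1/(N\theta)$ always. Call each
exchange or answer a \emph{move}; there are at most $2N$ moves. At any moment,
let $k_j$ be the number of exchanges so far that have changed $h_j$.

Fix $j$, and condition on the tilts and on all parts of the sample except part
$j$. The run up to the present moment is then determined by
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item the number of moves made,
\item the position, edge, and sign of each of the $k_j$ exchanges, and
\item if $j=1$, the answers given.
\end{itemize}
Indeed, at any move that is not on this list, the next action can be computed
from the edges that do not touch $j$. For a given value of $k_j$, the logarithm
of the number of such descriptions is
$O(\Lambda(1+k_j+N\mathbf 1\{j=1\}))$.

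Take a union bound over $j$, $k_j$, and descriptions. With probability at least
$1-\delta/2$, at every moment and for every $j$, inequality \eqref{eq:basic}
holds with
\[
  \beta=\beta_j:=\frac{C\Lambda}m\bigl(1+k_j+N\mathbf 1\{j=1\}\bigr)
\]
for each of the functions $h_j$, $-(N\theta\phi)^2/2$, and $\pm\theta\phi/2$,
where $\phi$ is the current query. All of these are bounded by $\frac12$; for
$h_j$ this follows from the cap on exchanges. The constant $C$ does not depend
on $C_1\ge1$.

Work on this event, during rounds in which $P\phi^2\le1$. Since
$\beta_j\le3CN\Lambda/m$ and $C_1$ is large, \eqref{eq:mult} gives
$P_j\phi^2\le4$ for all $j$. Consider the potential
\[
  \Phi=\sum_{j=1}^H2^jP_j[h_j+h_j^2].
\]
An exchange on edge $j$ changes it by
\[
  2^j\Bigl(-\frac\theta{12}|A_j-A_{j+1}|
  +\frac{\theta^2}{144}\bigl(P_j\phi^2+\tfrac12P_{j+1}\phi^2\bigr)\Bigr)
  \le-\frac{2^j\theta^2}{24}.
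\]
Give such an exchange cost $2^j$, and let $W$ be the total cost so far. Then
$\Phi\le-W\theta^2/24$ and $\sum_j2^jk_j=3W$.

Exchanges preserve the identity $\sum_j2^jh_j=0$, so $\sum_j2^jPh_j=0$. Also,
$h_j=0$ when $k_j=0$. Inequality \eqref{eq:basic} therefore gives
\[
  \Phi\ge-\sum_{j:\,k_j\ge1}2^j\beta_j\ge-\frac{C\Lambda}m(6W+2N).
\]
As $\theta^2=C_1^2\Lambda/m$ with $C_1$ large, the two bounds force $W\le N/2$.

So the cap is never reached, and every loop ends with
$|A_j-A_{j+1}|\le\theta$ for all $j$. Since $2^{H-1}\ge n>W$, no exchange occurs
on the last edge. Thus $k_H=0$ and $A_H=P_H\phi$. Applying \eqref{eq:basic} to
$\pm\theta\phi/2$ gives
\[
  |A_H-P\phi|\le2\theta+\frac{2C\Lambda}{m\theta}\le3\theta .
\]
The $H-1$ edges and the rounding add at most $H\theta$. Clipping does no harm,
because $|P\phi|\le1$.
\end{proof}

\subsection{Step~\ref{s:pilot}: the pilot can be reweighted to match the population}\label{sec:pilot}

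For a finite convex function $f$ on $\R^d$, let
$\MA(f)(A)=\Leb(\partial f(A))$ be its Monge--Amp\`ere measure. The next lemma
is a form of the determinant expansion in~\cite{ADS2}. We prove it in
Appendix~\ref{app:ma}.

\begin{lemma}\label{lem:ma}
Let $f_0,\dots,f_m$ be finite convex functions and
$\lambda_1,\dots,\lambda_m\in[0,1]$. Then
\[
  \MA\Bigl(f_0+\sum_{i=1}^m\lambda_if_i\Bigr)
  \le\sum_{J\in[m]^d}\MA\Bigl(f_0+\sum_{i\in J}f_i\Bigr),
\]
where the inner sum runs over the distinct entries of $J$.
\end{lemma}

Let $T$ be the round in which the algorithm returns, and put $G=F_P+\Omega$.
Let $v_*\in\ball$ be the direction of steepest descent of $G$ at $x_T$, or zero
if $x_T$ minimizes $G$. Thus
\[
  G'(x_T;v_*)=-\dist(0,\partial G(x_T)).
\]
Set $\psi_*(z)=\ell_z'(x_T;v_*)$ and $\Psi=(\psi_1,\dots,\psi_{T-1},\psi_*)$.
By Proposition~\ref{prop:features}, $\|\Psi(z)\|\le K$ for all $z$.

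\begin{proposition}\label{prop:pilot}
With probability at least $1-\delta/2$, we have $P_0L^2\le2\sigma^2+4\alpha$,
we have $P\phi_t^2\le1$ for all $t<T$, and there is $w^*\in\mathcal W$ with
\[
  \|w^*-1\|_0^2\le4\alpha\qquad\text{and}\qquad\|P_0[w^*\Psi]-P\Psi\|\le16K\alpha .
\]
\end{proposition}
\begin{proof}
\emph{Compressing the run.}
The \emph{transcript} lists, for each round, the point $x_t$, followed either
by $r_t$, $v_t$, and the chosen filter, or by a symbol for stopping. It
determines the balls and the features. For fixed $P$, it determines $\Psi$.

Condition on the whole sample and on everything before round $t$. Let $Y$ be
the intersection of the current balls. By exact penalization, $x_t$ minimizes
$f-\ip{\xi_t}\cdot$ over $\R^d$, where $f=G_{w_t}+6\dist(\cdot,Y)$. So
$\xi_t\in\partial f(x_t)$, and the conditional law of $x_t$ is at most
$\MA(f)/\Leb(\tau\ball)$. By Lemma~\ref{lem:ma}, this is at most
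\[
  \sum_{J\in[m]^d}\frac1{\Leb(\tau\ball)}
  \MA\Bigl(\Omega+6\dist(\cdot,Y)+\sum_{i\in J}\ell_{Z_i}\Bigr).
\]
The term indexed by $J$ depends only on the earlier transcript and on $Z_J$.
Its mass is at most $((9+d)/\tau)^d=e^{O(d\Lambda)}$.

Next consider $r_t$. Either $r_t=R/8$, or $v_t$ is a witness at radius $r_t$
but not at $8r_t$. In the second case, the rounded difference quotient along
$v_t$ of $\Omega$ or of some $\ell_{Z_i}$ differs between these two radii.
Difference quotients of a convex function are monotone in the radius. So for
each function and each $v$, this happens at no more than $6/\tau+1$ radii.
Hence the rest of the round's entry lies in a union of $m$ sets of size
$e^{O(d\Lambda)}$, where the $i$th set depends only on the transcript through
$x_t$ and on $Z_i$.

Now compose the rounds, and put $k=N(d+1)$. Given the pilot, the law of the
transcript is at most a sum, over $J\in[m]^k$, of measures that depend only on
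$Z_J$ and have mass $e^{O(Nd\Lambda)}$.

\medskip\noindent\emph{Deviation bounds.}
Fix $J$, the values $Z_J$, and a transcript. Let $\phi$ be a function that is
determined by the transcript and has $|\phi|\le\frac12$. Each of the at most
$k$ fixed observations contributes at most $1$ to
$\sum_i(P\phi-\phi(Z_i)-\phi(Z_i)^2)$. So over the remaining observations,
\eqref{eq:basic} fails for $P_0$ and $\beta=\alpha/2$ with probability at most
$e^{k-m\alpha/2}$.

Integrate this bound against the dominating measures. Apply it to $-L^2/2$, to
each $\psi_t^2/(2K^2)$, and to $\phi_\zeta=\ip\zeta\Psi$ for $\zeta$ in a
$1/(Kn)$-net of the ball $\{\|\zeta\|\le1/(2K)\}$. For large $C_2$, the total
failure probability is at most
\[
  m^ke^{O(Nd\Lambda)}e^{k-m\alpha/2}\le\delta/2 .
\]
Outside this failure event, \eqref{eq:mult} gives $P_0L^2\le2\sigma^2+4\alpha$
and $P\psi_t^2\le2\|\psi_t\|_0^2+2K^2\alpha\le s_t^2$. Passing from the net to
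the ball costs at most $3/n\le\alpha/2$, so
\begin{equation}\label{eq:uniform}
  (P-P_0)\phi_\zeta\le P_0\phi_\zeta^2+\alpha\qquad\text{for all }\|\zeta\|\le1/(2K).
\end{equation}

\medskip\noindent\emph{The weights.}
Consider the concave function
\[
  \zeta\mapsto(P-P_0)\phi_\zeta-P_0\phi_\zeta^2-32K^2\alpha\|\zeta\|^2 .
\]
It vanishes at $0$, and by \eqref{eq:uniform} it is negative where
$\|\zeta\|=1/(4K)$. So its maximizer $\zeta$ has norm below $1/(4K)$, and
$w^*=1+2\phi_\zeta$ lies in $\mathcal W$. The first-order condition is
\[
  P\Psi-P_0[w^*\Psi]=64K^2\alpha\,\zeta,
\]
and the right side has norm at most $16K\alpha$. Taking the inner product with
$\zeta$ gives $(P-P_0)\phi_\zeta\ge2P_0\phi_\zeta^2$. With \eqref{eq:uniform},
this yields $P_0\phi_\zeta^2\le\alpha$.
\end{proof}

\subsection{Completing the proof}

Work on the events of Propositions~\ref{prop:labels} and~\ref{prop:pilot}. We
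show by induction that
\begin{equation}\label{eq:induct}
  \mathcal J_t(w^*)\le\Delta^2\qquad\text{for all }t\le T .
\end{equation}
Suppose this holds in all rounds before $t$. If $t>1$, then
$V_{t-1}\le\Delta^2$, and Propositions~\ref{prop:balls}
and~\ref{prop:features} give
\[
  \sum_{s<t}\|\psi_s\|_0^2\le2\sigma^2+4\alpha+\rho N .
\]
For $t=1$ this sum is empty. In both cases,
\[
  \mathcal J_t(w^*)\le4\rho\alpha+2(16K\alpha)^2
  +2(H+3)^2\theta^2\Bigl(4\sigma^2+8\alpha+2\rho N+NK^2(2\alpha+N^2\theta^2)\Bigr).
\]
Our parameters satisfy $N=O(d\Lambda)$, $\theta^2=O(\Lambda^2/n)$,
$\alpha=O(d^2\Lambda^3/n)$, $K^2=O(\Lambda^3)$, and $\rho=O(\Lambda\kappa)$,
with constants independent of $C_3$. So the right side is at most
\[
  C\Bigl(\frac{\Lambda^4\sigma^2}n+\frac{\Lambda^6\kappa d^2}n
  +\frac{\Lambda^{12}d^4}{n^2}\Bigr)
  \le\frac{3C}{C_3}\cdot\frac{\kappa^2}{\Lambda^6}.
\]
Since $\Gamma H=O(\Lambda^3)$, this is at most $\Delta^2$ for large $C_3$. That
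proves \eqref{eq:induct}, and it also shows that $16K\alpha\le\Delta$.

In particular, $V_T\le\Delta^2$. If a query were formed in round $T$, then by
Propositions~\ref{prop:balls} and~\ref{prop:features} it would produce a
feature and we would have $T<N$. The algorithm would then not have returned.
So it returned in step 2, and $(w_T,x_T,r)$ is safe for arbitrarily small $r$.

Take such an $r$, and put $y=x_T+rv_*$. We claim that
\[
  G_{w^*}(y)-G_{w^*}(x_T)\ge-(\kappa+\Gamma\Delta)r .
\]
This is clear if the left side is positive. Otherwise, \eqref{eq:ridge} and
\eqref{eq:induct} give $|w^*-w_T|_T\le\Delta$, so Lemma~\ref{lem:transfer}
gives $|\ell(y)-\ell(x_T)|_T^*\le\Gamma r$. The claim follows, because
$G_{w_T}(y)-G_{w_T}(x_T)\ge-\kappa r$ by Proposition~\ref{prop:balls}.

Dividing by $r$ and letting $r\to0$, we get
$P_0[w^*\psi_*]+\Omega'(x_T;v_*)\ge-\kappa-\Gamma\Delta$. Therefore
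\[
  \dist(0,\partial G(x_T))=-P\psi_*-\Omega'(x_T;v_*)
  \le\kappa+\Gamma\Delta+16K\alpha\le2\kappa .
\]
Finally, $x_T\in X$, so $\partial\Omega(x_T)\subset\mathcal N_X(x_T)$ and
$\res_P(x_T)\le2\kappa$. \qed

\section{Discussion}

Theorem~\ref{thm:main} separates two costs of finding a stationary point. The
term $1/\sqrt n$ pays for estimating slopes, and for this the holdout losses
are evaluated at only $\widetilde O(d)$ points. The term $d^2/n$ pays for
locating the kinks of the objective with the pilot.

We have not determined the minimax rate for all $n$ and $d$. Up to logarithms,
our bound improves on $\sqrt{d/n}$ when $n\gg d^3$, and it is optimal when
$n\ge d^4$. We prove no lower bound that matches the second term. That term is
the product of $\widetilde O(d)$ rounds and $\widetilde O(d)$ revealed
observations per round. A shorter description of the run would improve
Proposition~\ref{prop:pilot} directly.

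\begin{question}
Can the residual $\widetilde O(1/\sqrt n+d/n)$ be attained for all $n$ and $d$?
\end{question}

We have not optimized the logarithmic factors. We also make no claim of
computational efficiency, since the test in Algorithm~\ref{alg:main} searches
an exponentially large net at every scale. Finally, \cite{ADS1,ADS2} treat
monotone operators as well. The acute angles in \eqref{eq:acute} carry over to
that setting, but our queries are differences of function values, which have no
direct counterpart there.

\begin{question}
Does Theorem~\ref{thm:main} hold for bounded stochastic monotone inclusions?
\end{question}

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:ma}}\label{app:ma}

We use two standard facts~\cite[Ch.~2]{Figalli}. For a smooth convex $f$, the
measure $\MA(f)$ has density $\det\nabla^2f$. If convex functions converge
locally uniformly, then their Monge--Amp\`ere measures converge when tested
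against continuous functions of compact support. Mollifying all the $f_i$ with
a common kernel therefore reduces the lemma to the inequality
\[
  \det\Bigl(S_0+\sum_{i=1}^m\lambda_iS_i\Bigr)
  \le\sum_{J\in[m]^d}\det\Bigl(S_0+\sum_{i\in J}S_i\Bigr)
\]
for positive semidefinite $d\times d$ matrices $S_i$.

Write each $S_i$ as a sum of matrices $uu^\top$. By the Cauchy--Binet formula,
the left side is a sum, over sets of $d$ such vectors, of their squared
determinant times a coefficient in $[0,1]$. Each set involves at most $d$
indices $i\ge1$. It therefore appears with coefficient $1$ in the expansion of
some term on the right, and all terms of those expansions are nonnegative. \qed

\subsection{Proof of Corollary~\ref{cor:moments}}\label{app:moments}

Let $M=M_p(n/(d^2\Lambda^{12}))^{1/p}$, and apply Theorem~\ref{thm:main} to the
losses $\ell_z\mathbf 1\{L(z)\le M\}$. The discarded part of $F_P$ is convex,
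with Lipschitz constant at most
\[
  \E[L(Z)\mathbf 1\{L(Z)>M\}]\le M_p^pM^{1-p}.
\]
By the sum rule for subdifferentials, restoring it raises the residual by at
most this amount. Both this quantity and $Md^2\Lambda^{12}/n$ equal
$M_p(d^2\Lambda^{12}/n)^{1-1/p}$. \qed

\begin{thebibliography}{99}

\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem{AZ} Z.~Allen-Zhu.
How to make the gradients small stochastically: even faster convex and
nonconvex SGD. In \emph{NeurIPS}, 2018.

\bibitem{ADS1} F.~Areces, J.~Duchi, and M.~Sommers.
Finding a stationary point of a stochastic convex problem.
arXiv:2607.06883, 2026.

\bibitem{ADS2} F.~Areces, J.~Duchi, and M.~Sommers.
Random tilts to find stationary points in stochastic convex optimization.
arXiv:2609.17798, 2026.

\bibitem{Bassily} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman.
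Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem{BS} J.~L. Bentley and J.~B. Saxe.
Decomposable searching problems I: static-to-dynamic transformation.
\emph{Journal of Algorithms}, 1(4):301--358, 1980.

\bibitem{CS} E.~Cohen and U.~Stemmer.
No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$
sketches. arXiv:2610.25008, 2026.

\bibitem{DS} J.-C. Deville and C.-E. S\"arndal.
Calibration estimators in survey sampling.
\emph{Journal of the American Statistical Association}, 87(418):376--382, 1992.

\bibitem{Dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Generalization in adaptive data analysis and holdout reuse.
In \emph{NeurIPS}, 2015.

\bibitem{Figalli} A.~Figalli.
\emph{The Monge--Amp\`ere Equation and Its Applications}.
European Mathematical Society, 2017.

\bibitem{Foster} D.~Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth.
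The complexity of making the gradient small in stochastic convex optimization.
In \emph{COLT}, 2019.

\bibitem{GCC} I.~Gibbs, J.~Cherian, and E.~Cand\`es.
Conformal prediction with conditional guarantees.
\emph{Journal of the Royal Statistical Society, Series B}, 2025.

\bibitem{Gribelyuk} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~Woodruff, H.~Yu, and S.~Zhou.
Adaptive data analysis and adversarial robustness on insertion-deletion
streams. arXiv:2611.08699, 2026.

\bibitem{HR} M.~Hardt and G.~Rothblum.
A multiplicative weights mechanism for privacy-preserving data analysis.
In \emph{FOCS}, 2010.

\bibitem{NT} A.~Nikolov and H.~Tang.
Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

\bibitem{TR} L.~Tian and J.~Royset.
Failure of uniform laws of large numbers for subdifferentials and beyond.
Preprint, 2025.

\end{thebibliography}

\end{document}
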